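# A SHARP THRESHOLD FOR DIFFERENCE-SEEKING WITH FINITE MIXTURE GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The difference-seeking GAN (DSGAN) of Sung et al. produces unseen data by subtracting an $\alpha$-multiple of the data distribution from a reference distribution. Under their domination condition, a generator of infinite capacity never enters the data support, whereas the reference may do so with probability $\alpha$. We determine how much of this improvement survives for finite mixture generators. Let the reference be a product distribution on a finite alphabet, with symbol probabilities bounded below, and let the data distribution be a mixture of $r$ restrictions of it to boxes. We show that $r^{O(\log r)}$ boxes, in any dimension, approximate the ideal generator within total variation distance $1-e^{-\alpha}+\varepsilon$. The constant is optimal. Already on the Boolean cube, distance $1-e^{-\alpha}-\varepsilon$ requires $2^{\Theta(r)}$ boxes in the worst case, and size $\exp(\Omega(r^{1/5}))$ for hidden Markov models and sum-product networks. If the reference is itself a mixture of subcubes, the error barrier rises to at least $1-\sqrt{(1-\alpha)/(1+\alpha)}$.

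## 1 INTRODUCTION

Samples from outside the training distribution serve as negative examples in novelty detection and semi-supervised learning. Sung et al. (2020) obtain them from a data distribution $p=p_d$ and a reference $q=p_{\bar d}$. Their generator $g$ is trained so that $\alpha p+(1-\alpha)g$ resembles $q$. Their Theorem 1 states that if $\alpha p\ge q$ on the support of $p$, then the optimal generator avoids that support. The theorem assumes infinite capacity.

The same condition already implies that $q$ falls in the data support with probability at most $\alpha$. The benefit of subtraction is therefore to lower this probability from $\alpha$ to $0$. We ask how far it can be lowered, without mode collapse, by a generator that is not much more complicated than $p$.

For a product reference and mixtures of boxes, the answer is exactly $1-e^{-\alpha}$. Such mixtures include histogram models given by trees and forests. At the value $\alpha=0.8$ used by Sung et al., quasi-polynomial size lowers the worst-case error from $0.8$ to about $0.55$. Every further constant improvement has exponential cost.

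Our contributions are the following.

(1) For every box mixture satisfying the domination condition against a product reference with symbol probabilities bounded below, we construct a quasi-polynomial generator with error $1-e^{-\alpha}+\varepsilon$ (Theorem 1). The boxes may overlap arbitrarily and carry arbitrary weights. This is the main result.

(2) We show that the constant cannot be improved at this size, even with a much larger class of generators (Theorem 2).

(3) We show that an assumption on the reference is needed. For references that are mixtures of subcubes, the barrier is strictly higher (Theorem 3).

These results concern representation, and the lower bounds hold for every training procedure. They do not apply to unrestricted feed-forward networks, which can perform rejection sampling on our examples.

## 2 DIFFERENCE-SEEKING AT FINITE CAPACITY

### 2.1 Formulation

We work on $\Sigma^n$, where $\Sigma$ is a finite alphabet, and fix $\alpha\in(0,1)$. Write
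$$S=\operatorname{Supp}(p),\qquad T=\operatorname{Supp}(q)\setminus S .$$
The pair $(p,q)$ is **admissible** if
$$\alpha p(x)\ge q(x)\quad\text{for all }x\in S. \tag{1}$$
This is the discrete form of the hypothesis of Sung et al. It implies $q(T)\ge1-\alpha$.

Against an optimal discriminator, the DSGAN minimizes $\mathrm{JSD}(q\,\|\,\alpha p+(1-\alpha)g)$. Under (1), the unique minimizer is
$$t=q(\,\cdot\mid T),$$
as checked in Appendix A. We call $t$ the **ideal generator** and measure error by $d_{\rm TV}(g,t)$. This distance bounds the leakage $g(S)$ from above. It also penalizes a generator that avoids $S$ by repeating a few points.

We use two model classes.

**Box mixtures.** A box is a nonempty set $B^{(1)}\times\dots\times B^{(n)}$ with $B^{(i)}\subseteq\Sigma$. A $K$-box mixture over a product distribution $q$ is a mixture of at most $K$ distributions $q(\cdot\mid B)$, with each $B$ a box. When $q$ is the uniform distribution $U$ on $\{0,1\}^n$, these are the mixtures of $K$ subcubes.

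**Split mixtures.** A partition $[n]=I\sqcup J$ is balanced if $|I|,|J|\ge n/3$. A $K$-split mixture is a mixture of at most $K$ distributions $u\otimes v$, where $u$ and $v$ are arbitrary distributions on the two sides of a balanced partition. Each component may use its own partition. For $n\ge2$, every $K$-box mixture is a $K$-split mixture.

### 2.2 Case Study on Three Data Distributions

Let $q=U$ and $F=\alpha p/q$. Then $\mathbb E_qF=\alpha$, and (1) says that $F$ takes no value in $(0,1)$.

**Disjoint subcubes.** If $F$ is the indicator of a disjoint union of subcubes, the reference leaks with probability exactly $\alpha$. To do better, a generator must find large regions in which $S$ is sparser.

**Independent blocks.** Take about $\alpha2^w$ disjoint blocks of $w$ coordinates, and let $F$ count the blocks that are all ones. This count is nearly Poisson with mean $\alpha$. Fixing a few coordinates affects only a few blocks, so it cannot raise the probability of $F=0$ much above $e^{-\alpha}$. Theorem 1 shows that this is the worst case.

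**Products of counts.** Let $F$ be the product of two independent counts of the preceding kind. No coordinate has much influence, yet $F$ is not nearly Poisson. A general proof therefore cannot rely on Poisson approximation. We prove a one-sided inequality instead.

### 2.3 Designing the Generator

The construction has four steps.

Step 1. Write $\alpha p/q$ as a weighted sum of box indicators, and enlarge the boxes that constrain too many coordinates.

Step 2. Define the load of a coordinate as the total mean of the terms that involve it.

Step 3. Grow a decision tree by querying a coordinate of large load. Stop when all loads are small or a depth limit is reached.

Step 4. To generate a sample, choose a leaf $\Lambda$ with probability $t(\Lambda)$ and draw from $q(\cdot\mid\Lambda)$.

The analysis rests on a dichotomy. In a leaf with small loads and conditional mean $m$, the probability of $F=0$ is either nearly zero or at least about $e^{-m}$. Step 4 gives little weight to leaves of the first kind.

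## 3 THEORETICAL RESULTS

Throughout, $\alpha,\varepsilon\in(0,1)$ are fixed. We begin with the construction.

**Theorem 1.** *Let $q$ be a product distribution on $\Sigma^n$ in which every symbol has probability at least $\beta>0$ at every coordinate. Let $p$ be an $r$-box mixture over $q$, with $r\ge2$ and $(p,q)$ admissible. Then there is a $K$-box mixture $g$ over $q$ such that*
$$K\le \exp(C\log^2r),\qquad g\le\frac q{1-\alpha},\qquad d_{\rm TV}(g,t)=g(S)\le1-e^{-\alpha}+\varepsilon .$$
*The constant $C$ is polynomial in $1/\varepsilon$, $1/(1-\alpha)$ and $1/\beta$, and does not depend on $n$.*

*Proof.* See Appendix B. □

The next theorem gives the matching constant.

**Theorem 2.** *Let $q=U$ and let $r$ be sufficiently large. In each of the following cases, there are a dimension $n$ and an admissible mixture $p$ of $r$ subcubes for which every generator $g$ of the stated kind satisfies*
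$$d_{\rm TV}(g,t)\ge1-e^{-\alpha}-\varepsilon:$$

*(a) mixtures of at most $2^{\varepsilon r/12}$ subcubes;*

*(b) split mixtures with at most $\exp(r^{1/5}/3)$ components.*

*In (b) one can take $n\le r$.*

*Proof.* See Appendix C. □

For $q=U$, let $K_\alpha(r,\delta)$ be the least $K$ with the following property: in every dimension, for every admissible mixture of $r$ subcubes, some mixture of $K$ subcubes is within distance $\delta$ of the ideal generator.

**Corollary 1.** *For fixed $\alpha$ and $\delta$, as $r\to\infty$,*

| Permitted error | $K_\alpha(r,\delta)$ |
|---|---|
| $\delta\ge\alpha$ | $1$ |
| $1-e^{-\alpha}<\delta<\alpha$ | between $\Omega(r)$ and $r^{O(\log r)}$ |
| $0<\delta<1-e^{-\alpha}$ | $2^{\Theta(r)}$ |

*Proof.* See Appendix E. □

Finally, we allow the reference to be as complicated as the data.

**Theorem 3.** *There is $c=c(\alpha,\varepsilon)>0$ with the following property. For all sufficiently large $r$, there is an admissible pair $(p,q)$, both mixtures of $r$ subcubes, such that every split mixture $g$ with at most $\exp(r^c)$ components satisfies*
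$$d_{\rm TV}(g,t)\ge1-\sqrt{\frac{1-\alpha}{1+\alpha}}-\varepsilon .$$

*Proof.* See Appendix D. □

This barrier equals $1-e^{-\operatorname{artanh}\alpha}$, so it exceeds $1-e^{-\alpha}$ for every $\alpha$. At $\alpha=0.8$ it is $2/3$.

## 4 APPLICATIONS

In this section $q=U$, and $p$ is an admissible mixture of $r$ subcubes.

### 4.1 Recurrent Generators

Consider a generator that emits the coordinates in a fixed order and carries $b$ bits of state between steps. Its transitions may be arbitrary randomized maps that depend on the position. This covers hidden Markov models with $2^b$ states, and recurrent networks whose entire carried state fits in $b$ bits.

Conditioning on the middle state shows that its output is a $2^b$-split mixture. Conversely, a mixture of $K$ subcubes can be generated by storing the component index. Hence $p$ itself needs at most $\lceil\log_2r\rceil$ bits, and error $1-e^{-\alpha}+\varepsilon$ is attainable with $O(\log^2r)$ bits. Error $1-e^{-\alpha}-\varepsilon$ needs $\Omega(r^{1/5})$ bits in the worst case.

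### 4.2 Sum-Product Networks

A distribution computed by a complete and decomposable sum-product network of size $s$, with nonnegative weights, is a split mixture with $s^{O(1)}$ components (Martens & Medabalimi, 2014). A mixture of $K$ subcubes has such a network of size $O(nK)$. These networks therefore have the same threshold. Size $n\,r^{O(\log r)}$ suffices above it, and size $\exp(\Omega(r^{1/5}))$ is needed below it in the worst case.

## 5 RELATED WORKS ABOUT SUBTRACTING DISTRIBUTIONS

Tolstikhin et al. (2017) found the optimal new mixture component for general $f$-divergences. The formula for $t$ is a special case of theirs. Like the support theorem of Sung et al. (2020), it places no restriction on the generator. Chen & Moitra (2019) studied how to learn mixtures of subcubes.

Subtraction is known to give exponential savings in tractable models. Loconte et al. (2024) proved this for squared circuits against structured monotone circuits. A recent preprint (arXiv:2612.32138, Corollary 8.12) gives a separation for exactly representing the uniform distribution on the complement of a circuit's support. Leland & Choi (2025) proved total variation lower bounds for deterministic decomposable circuits. Our results locate the error at which the exponential cost begins, and give a construction for every larger error.

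Nonnegative matrices with no entries in $(0,1)$ are the two-coordinate analogue of (1). Hunter et al. (2024) showed that such a matrix of rank $r$ and mean $\alpha\le1/2$ has an all-zero submatrix of relative size $2^{-O(\log r+\sqrt{\alpha r})}$. That is a statement about zero leakage. The proof of Theorem 2(b) follows the product-distribution lower bound for set disjointness (Babai et al., 1986), in an entropy form that keeps the exact constant and handles all balanced partitions. The example in Theorem 2(a) is the tribes function of Ben-Or and Linial.

The closest precedent for Theorem 1 is the work of Kahn et al. (2011). They proved the dual BKR inequality and used it to settle Rudich's conjecture on families of subcubes that cover most points exactly once. Smyth (2002) obtained approximating decision trees when both a set and its complement have short approximate certificates. Here only $S$ has short certificates, and $T$ may admit no small approximating tree. We use the dual BKR inequality together with two standard techniques: querying influential coordinates, and bounding a Laplace transform through a size-bias coupling.

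## 6 CONCLUSIONS

For box mixtures and a product reference with symbol probabilities bounded below, the best worst-case error at quasi-polynomial size is $1-e^{-\alpha}$, compared with $0$ at infinite capacity. Three questions remain open. We do not know whether polynomial size suffices in Theorem 1, whether that theorem extends to arbitrary mixtures of product distributions, or whether the constant in Theorem 3 is optimal.

# APPENDIX

## A THE IDEAL GENERATOR

Put $h=\alpha p+(1-\alpha)g$. Up to a positive factor and an additive constant, the objective is
$$\sum_x\Big(q(x)\log\frac{q(x)}{q(x)+h(x)}+h(x)\log\frac{h(x)}{q(x)+h(x)}\Big).$$
A summand with $q(x)=0$ vanishes. Every other summand is strictly convex in $h(x)$, with derivative $\log\frac{h(x)}{q(x)+h(x)}$.

At $g=t$, the ratio $h/q$ equals $(1-\alpha)/q(T)\le1$ throughout $T$. By (1), it is at least $1$ on $S\cap\operatorname{Supp}(q)$. The derivative is thus constant on $T$ and no smaller elsewhere, which is the optimality condition on the simplex. Strict convexity determines the minimizer on $\operatorname{Supp}(q)$, and that set carries all the mass of $t$. So $t$ is the unique minimizer.

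## B PROOF OF THEOREM 1

We first prove the dichotomy of Section 2.3, then construct the tree, and finally average over its leaves. Expectations over $x$ are taken under $q$. Fix an integer $w\ge1$ and a number $0<\gamma\le1/10$, and set
$$\theta=\lceil4/\gamma^3\rceil,\qquad \eta=\gamma^5/5,\qquad \kappa=\gamma\log(1/\gamma).$$
Then $\theta\eta\le\gamma^2$ and $\gamma\le\kappa\le\sqrt\gamma$.

A *cylinder* $C_j$ is obtained by fixing the symbols on a set $V_j$ of coordinates, possibly empty. A **$w$-sum** is a finite expression
$$F=\sum_jc_j\frac{\mathbf 1_{C_j}}{q(C_j)},\qquad c_j>0,\quad |V_j|\le w .$$
Its mean is $\sum_jc_j$. The *load* of coordinate $i$ is $\ell_i=\sum_{j:\,i\in V_j}c_j$. The sum is **regular** if every load is at most $\eta/w$, and **gapped** if it takes no value in $(0,1)$.

For $V\subseteq[n]$, let $F_V$ be the sum of the terms with $V_j\cap V\ne\emptyset$. Regularity gives
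$$\mathbb EF_V\le |V|\eta/w. \tag{2}$$

A set $I$ of coordinates *certifies* an event $A$ at a point $x$ if every point agreeing with $x$ on $I$ belongs to $A$. We use the following result.

**Dual BKR inequality** (Kahn et al., 2011; see also Goldstein & Rinott, 2015, Theorem 1.5). *Let $A,B$ be events in a finite product probability space, and let $X,Y$ be independent samples from it. The probability that there are disjoint sets $I,J$ with $I$ certifying $A$ at $X$ and $J$ certifying $B$ at $Y$ is at most $\Pr(A\cap B)$.*

The first proposition extends a lower bound from the zero set of $F$ to almost the whole space.

**Proposition 1.** *Let $F$ be a gapped regular $w$-sum with $s:=q(F=0)\ge\gamma$. Let $G$ be any $w$-sum such that $G\ge1$ on $\{F=0\}$. Then $q(G<1-\gamma)\le3\gamma$.*

*Proof.* The event $\{G\ge1\}$ need not have short certificates, so we replace it by a randomized event that does. Write $G=\sum_ka_k\mathbf 1_{D_k}$, with cylinders $D_k$. Adjoin independent coordinates $\xi_k$, where $\xi_k$ is a Poisson variable of mean $\theta a_k$ capped at $\theta$. The enlarged space is still a finite product. Define
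$$A=\Big\{\sum_k\xi_k\mathbf 1_{D_k}(x)\ge\theta(1-\gamma/2)\Big\},\qquad B=\{F>0\}.$$

Capping does not affect $A$. Thus $\Pr(A\mid x)$ is the probability that a Poisson variable of mean $\theta G(x)$ is at least $\theta(1-\gamma/2)$. This probability increases with the mean. Since $4/(\theta\gamma^2)\le\gamma$, Chebyshev's inequality gives
$$\Pr(A\mid x)\ge1-\gamma\ \text{ if }G(x)\ge1,\qquad \Pr(A\mid x)\le\gamma\ \text{ if }G(x)\le1-\gamma. \tag{3}$$

At any $X\in A$, at most $\theta$ nonzero summands suffice to reach the threshold. So $A$ has a certificate at $X$ consisting of some of the $\xi_k$ and a set $V$ of at most $\theta w$ original coordinates. Fix such a certificate, and let $Y$ be an independent sample.

If $F(Y)>0$ and $F_V(Y)<1$, then $F(Y)\ge1>F_V(Y)$. In that case $Y$ lies in some $C_j$ with $V_j\cap V=\emptyset$, and $V_j$ certifies $B$. By (2) and Markov's inequality, this happens with probability at least $1-s-\gamma^2$. The dual BKR inequality yields
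$$\Pr(A\cap B)\ge\Pr(A)(1-s-\gamma^2).$$

Using (3) and $s\ge\gamma$, we obtain
$$(1-\gamma)s\le\Pr(A\setminus B)\le\Pr(A)(s+\gamma^2)\le\Pr(A)(1+\gamma)s .$$
Hence $\Pr(A^c)\le2\gamma$. The second part of (3) now gives $(1-\gamma)\,q(G<1-\gamma)\le2\gamma$, which proves the claim. □

**Proposition 2.** *Let $F$ be a gapped regular $w$-sum with mean $m$, and let $s=q(F=0)$. Then either $s<\gamma$ or*
$$s\ge e^{-m}-(2+4m)\kappa .$$

*Proof.* Suppose $s\ge\gamma$. Let $x^j$ be $x$ with the coordinates in $V_j$ overwritten by the symbols that define $C_j$. Since $q$ is a product, $x^j$ has law $q(\cdot\mid C_j)$. Put $G_j(x)=F_{V_j}(x^j)$. This is a $w$-sum, and
$$F(x^j)=\big(F(x)-F_{V_j}(x)\big)+G_j(x),$$
where both summands are nonnegative.

If $F(x)=0$, then $G_j(x)=F(x^j)$. This value is positive because $x^j\in C_j$, so it is at least $1$. Proposition 1 therefore gives $q(G_j<1-\gamma)\le3\gamma$ for every $j$.

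Let $L(\lambda)=\mathbb Ee^{-\lambda F}$ for $\lambda\ge0$. By (2),
$$\mathbb Ee^{-\lambda(F-F_{V_j})}\le L(\lambda)+\lambda\eta .$$
Consequently,
$$-L'(\lambda)=\sum_jc_j\,\mathbb Ee^{-\lambda F(x^j)}\le me^{-(1-\gamma)\lambda}L(\lambda)+m(\lambda\eta+3\gamma).$$

Multiply by $e^{\Phi(\lambda)}$, where $\Phi(\lambda)=m\int_0^\lambda e^{-(1-\gamma)z}dz$, and integrate from $0$. Since $L(0)=1$ and $\Phi$ is nondecreasing and bounded by $m/(1-\gamma)$,
$$L(\lambda)\ge e^{-m/(1-\gamma)}-m\big(\lambda^2\eta/2+3\gamma\lambda\big).$$

Take $\lambda=\log(1/\gamma)$. The subtracted term is at most $4m\kappa$, and
$$e^{-m/(1-\gamma)}\ge e^{-m}(1-2\gamma m)\ge e^{-m}-\gamma .$$
Because $F$ is gapped, $L(\lambda)\le s+\gamma$. Thus $s\ge e^{-m}-2\gamma-4m\kappa$. □

Next we make the loads small. At a node $\Lambda$ of a decision tree, the restriction of $F$ is a $w$-sum in the unqueried coordinates. Its weights are
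$$c_j(\Lambda)=c_j\,q(C_j\mid\Lambda)/q(C_j),$$
with zero terms deleted. Restrictions of a gapped sum are gapped.

**Proposition 3.** *For every $w$-sum $F$ of mean at most $1$, there is a decision tree of depth at most $\lceil w^2/(\eta\gamma)\rceil$ such that the leaves on which $F$ is not regular have total probability at most $\gamma$.*

*Proof.* As long as some coordinate $i$ has load greater than $\eta/w$, query it. Let $\Psi$ be the sum of the loads at the current node. Equivalently, $\Psi$ is the sum over $j$ of $c_j(\Lambda)$ times the number of unqueried coordinates in $V_j$.

A query preserves each weight in expectation. Querying $i$ therefore lowers $\Psi$ by exactly $\ell_i>\eta/w$ in expectation. Initially $\Psi\le w$, and $\Psi$ is never negative. The expected number of queries is thus at most $w^2/\eta$. Truncate at the stated depth and apply Markov's inequality. □

*Proof of Theorem 1.* Take
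$$\gamma=\big((1-\alpha)\varepsilon/10\big)^2,\qquad w=\lceil\beta^{-1}\log(r/\gamma)\rceil .$$

*Shortening the boxes.* Write $\alpha p/q=\sum_j\alpha\pi_j\mathbf 1_{B_j}/q(B_j)$, where the $\pi_j$ are the mixture weights. If $B_j$ constrains more than $w$ coordinates, keep $w$ of its constraints to obtain a box $B_j'\supseteq B_j$, and replace the whole $j$-th term by $\mathbf 1_{B_j'}$. Then $q(B_j')\le(1-\beta)^w\le\gamma/r$.

Call the resulting function $F$. Splitting its boxes into cylinders makes it a $w$-sum. It is at least $1$ on each enlarged box and equals $\alpha p/q$ elsewhere, so it is gapped. With $T'=\{F=0\}$, we have
$$\mathbb EF\le\alpha+\gamma\le1,\qquad T'\subseteq T,\qquad q(T\setminus T')\le\gamma .$$

*An inequality at each leaf.* Take the tree of Proposition 3. For a leaf $\Lambda$, put
$$m=\mathbb E[F\mid\Lambda],\qquad s=q(T'\mid\Lambda),\qquad\sigma=q(T\mid\Lambda).$$
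Let $a=e^{-\alpha}$. We claim that every regular leaf satisfies
$$s^2-as\ge a^2(\alpha-m)-(2+4m)\kappa. \tag{4}$$

If $s<\gamma$, then $m\ge1-s>\alpha$, because $F$ is gapped. The left side is at least $-\gamma$, so (4) holds.

If $s\ge\gamma$, we use $(s-a)^2\ge0$, Proposition 2, and the tangent bound $e^{-m}\ge a(1+\alpha-m)$:
$$s^2-as\ge a(s-a)\ge a(e^{-m}-a)-(2+4m)\kappa\ge a^2(\alpha-m)-(2+4m)\kappa .$$

At any other leaf, $s^2-as\ge a^2(\alpha-m)-2$ holds trivially.

*Averaging.* Average over a $q$-random leaf. Since $\mathbb Em\le\alpha+\gamma\le1$,
$$\mathbb Es^2-a\,\mathbb Es\ge-\gamma-6\kappa-2\gamma .$$
Also $\sigma\ge s$ and $\mathbb E(\sigma-s)\le\gamma$. Hence
$$\mathbb E\sigma^2-a\,\mathbb E\sigma\ge-10\kappa\ge-(1-\alpha)\varepsilon. \tag{5}$$

Define $g=\sum_\Lambda t(\Lambda)\,q(\cdot\mid\Lambda)$. For $x\in\Lambda$,
$$g(x)=\sigma(\Lambda)\,q(x)/q(T).$$
It follows that $g\le q/(1-\alpha)$ everywhere and that $g\le t$ on $T$. The latter gives $d_{\rm TV}(g,t)=g(S)$. Since $\mathbb E\sigma=q(T)\ge1-\alpha$, inequality (5) yields
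$$g(T)=\frac{\mathbb E\sigma^2}{\mathbb E\sigma}\ge e^{-\alpha}-\varepsilon .$$

Finally, $|\Sigma|\le1/\beta$, so the tree has at most $(1/\beta)^{\lceil5w^2/\gamma^6\rceil}$ leaves. This is the claimed bound on $K$. □

## C PROOF OF THEOREM 2

In both parts we find a small set $Z$ on which the generator is allowed to concentrate, and apply
$$d_{\rm TV}(g,t)\ge1-t(Z)-g(T\setminus Z). \tag{6}$$

Let $w=\lfloor\log_2(r/\alpha)\rfloor$ and $R=\lfloor\alpha2^w\rfloor$, so that $r/2-1\le R\le r$. Given $w$-element sets $V_1,\dots,V_R$, let $C_j$ be the subcube on which all coordinates in $V_j$ equal $1$. Put
$$N=\sum_j\mathbf 1_{C_j},\qquad p=\frac1R\sum_jU(\cdot\mid C_j).$$
Then $\alpha p/U\ge N$. Hence $(p,U)$ is admissible and $T=\{N=0\}$.

*Proof of (a).* Take the $V_j$ disjoint. A subcube fixing at most $\varepsilon R/2$ coordinates leaves at least $(1-\varepsilon/2)R$ of these sets untouched. The fraction of it that lies in $T$ is therefore at most
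$$(1-2^{-w})^{(1-\varepsilon/2)R}\le e^{-\alpha}+\varepsilon/2+o(1).$$
Let $Z$ be the union of the remaining subcubes of $g$. Then
$$t(Z)\le\frac{2^{\varepsilon r/12-\varepsilon R/2}}{1-\alpha}=o(1),$$
and (6) completes the proof. □

For (b), we need sets that are cut by every balanced partition. We allow an arbitrary mean $\mu$, since Theorem 3 uses the same construction. All limits below are as $w\to\infty$ with $\mu$ fixed.

**Proposition 4.** *Fix $\mu>0$ and put $n=\lfloor\mu2^w\rfloor$. For large $w$, there are $w$-element sets $V_1,\dots,V_n\subseteq[n]$ such that:*

*(i) each coordinate belongs to at most $w^2$ sets;*

*(ii) any two sets share at most two coordinates;*

*(iii) for each balanced partition, all but at most $n/\sqrt w$ sets have at least $w/4$ elements on each side.*

*For these sets, $\mathbb E_U\binom Nk\to\mu^k/k!$ for each fixed $k$, and $U(N=0)\to e^{-\mu}$.*

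*Proof.* Choose the sets independently and uniformly. Property (i) fails with probability at most $n(e/w)^{w^2}$, and (ii) fails with probability at most $n^2\cdot w^6/n^3$.

For a fixed balanced partition, Hoeffding's inequality for sampling without replacement shows that a given set violates the condition in (iii) with probability at most $2e^{-w/72}$. A union bound over partitions and over collections of violating sets bounds the failure probability of (iii) by $4^n(2e^{-w/72})^{n/\sqrt w}$. All three bounds tend to zero.

Each set meets at most $w^3$ others. Thus at most $n^{k-1}w^3$ collections of $k$ sets contain an intersecting pair. By (ii), each such collection contributes at most $2^{-kw+k^2}$ to $\mathbb E_U\binom Nk$. Every other collection contributes exactly $2^{-kw}$. This proves the moment limits. By the method of moments, $N$ converges in law to a Poisson variable of mean $\mu$. □

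We also need a standard form of Shearer's inequality. Write $\Delta(u)$ for the relative entropy of $u$ with respect to the uniform distribution, and $u_W$ for its marginal on $W$. If a random set $W$ contains each coordinate with probability at most $\rho$, then
$$\mathbb E_W\,\Delta(u_W)\le\rho\,\Delta(u). \tag{7}$$
Indeed, $\Delta(u)$ is the sum of the nonnegative terms $\log2-H(X_i\mid X_{<i})$, where $X\sim u$. Since conditioning reduces entropy, $\Delta(u_W)$ is at most the sum of those terms with $i\in W$.

**Proposition 5.** *For the sets of Proposition 4, let $T=\{N=0\}$, $t=U(\cdot\mid T)$ and $D=n^{1/5}$. Uniformly over split mixtures $g$ with $K\le e^{D/2}$ components,*
$$d_{\rm TV}(g,t)\ge1-e^{-\mu}-o(1).$$

*Proof.* First consider one product $u\otimes v$ on a balanced partition $(I,J)$, with $\Delta(u),\Delta(v)\le2D$. We show that
$$(u\otimes v)(T)\le e^{-\mu}+o(1). \tag{8}$$

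Write $C_j=A_j\times B_j$ according to the partition, and put $b=2^{-w/4}$. Discard the exceptional indices in (iii). For the others, both $A_j$ and $B_j$ have uniform probability at most $b$.

Apply (7) with $W=V_j\cap J$ for a uniformly random $j$. This gives
$$\sum_j\Delta(v_{V_j\cap J})\le2w^2D .$$
By data processing, a remaining index with $v(B_j)>2b$ contributes at least the relative entropy of $\mathrm{Bernoulli}(2b)$ with respect to $\mathrm{Bernoulli}(b)$. That quantity is at least $(2\log2-1)b\ge b/3$. There are therefore at most $6w^2D/b=o(n)$ such indices, and we discard them too.

Let $\mathcal J$ be the set of surviving indices, and let $T^+$ be the complement of $\bigcup_{j\in\mathcal J}C_j$. Then $T\subseteq T^+$ and
$$U(T^+)\le U(T)+(n-|\mathcal J|)2^{-w}=e^{-\mu}+o(1).$$

For a fixed assignment $y$ to $J$, membership of $(x,y)$ in $T^+$ depends only on the coordinates of $x$ in
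$$W(y)=\bigcup\{V_j\cap I:\ j\in\mathcal J,\ y\in B_j\}.$$
When $y\sim v$, each coordinate belongs to $W(y)$ with probability at most $2bw^2$. Inequality (7), Pinsker's inequality and Jensen's inequality give
$$\big|(u\otimes v)(T^+)-(U_I\otimes v)(T^+)\big|\le\sqrt{2bw^2D}.$$
This is $o(1)$, since $bD=O(2^{-w/20})$.

Now exchange the two sides. The first side is uniform and $U_I(A_j)\le b$, so the same argument replaces $v$ by $U_J$ at a further cost of $o(1)$. This proves (8).

Next let $g$ have components $u_k\otimes v_k$. Let $X_k$ and $Y_k$ be the sets on which $u_k$ and $v_k$, respectively, have density at most $e^D$ with respect to the uniform distribution. Let $Z$ be the union of the complements of the sets $X_k\times Y_k$. Markov's inequality gives $U(Z)\le2Ke^{-D}$, so $t(Z)=o(1)$.

If $u_k(X_k)<e^{-D}$ or $v_k(Y_k)<e^{-D}$, the $k$-th component has mass at most $e^{-D}$ outside $Z$. Otherwise, conditioning it on $X_k\times Y_k$ gives a product whose factors have densities at most $e^{2D}$, so (8) applies. In both cases the component gives $T\setminus Z$ mass at most $e^{-\mu}+o(1)$. The proposition follows from (6). □

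*Proof of (b).* Apply Proposition 5 with $\mu=\alpha$, so that $n=R\le r$. For large $r$, we have $r^{1/5}/3\le n^{1/5}/2$. □

## D PROOF OF THEOREM 3

The two distributions are the even and odd parts of a truncated inclusion–exclusion formula. Choose $0<\mu<\operatorname{artanh}\alpha$ so that
$$e^{-\mu}\le\sqrt{\frac{1-\alpha}{1+\alpha}}+\frac\varepsilon2 .$$
Since $\sinh\mu<\alpha\cosh\mu$, there is an integer $k$ with
$$\sum_{i=0}^k\frac{\mu^{2i+1}}{(2i+1)!}<\alpha\sum_{i=0}^k\frac{\mu^{2i}}{(2i)!}. \tag{9}$$

With $N$ as in Proposition 4, define
$$Q=\sum_{i=0}^k\binom N{2i},\qquad P=\sum_{i=0}^k\binom N{2i+1},\qquad q=\frac{Q\,U}{\mathbb E_UQ},\qquad p=\frac{P\,U}{\mathbb E_UP}.$$
The function $\binom Nl$ is the sum of the indicators of the $l$-fold intersections of the $C_j$, and each intersection is a subcube. Thus $p$ and $q$ are mixtures of at most $(n+1)^{2k+1}$ subcubes.

The support of $p$ is $\{N\ge1\}$. On this set,
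$$P-Q=\binom{N-1}{2k+1}\ge0 .$$
By (9) and Proposition 4, $\mathbb E_UP\le\alpha\,\mathbb E_UQ$ for large $w$. These two facts give (1).

On $\{N=0\}$ we have $Q=1$, so the ideal generator is $U(\cdot\mid N=0)$. Proposition 5 gives the required error for all $K\le\exp(n^{1/5}/2)$.

Finally, take the largest $w$ with $(n+1)^{2k+1}\le r$. Then $n=\Theta(r^{1/(2k+1)})$, and $c=1/(6(2k+1))$ works for all large $r$. □

## E PROOF OF COROLLARY 1

*First row.* Take $g=U$. Its distance from $t$ is $U(S)\le\alpha$.

*Second row.* The upper bound is Theorem 1. For the lower bound, choose a number $\delta'$ and integers $k,M$ with $\delta<\delta'<k/M<\alpha$. Put $n=\lfloor\log_2r\rfloor$, and let $S$ consist of the points whose Hamming weight modulo $M$ lies in $\{0,\dots,k-1\}$.

A sum of fair bits becomes equidistributed modulo $M$. So, for large $r$, the distribution $p=U(\cdot\mid S)$ is an admissible mixture of at most $r$ single points. For the same reason, there is a constant $d_0$ such that $S$ occupies at least a $\delta'$-fraction of every subcube of dimension at least $d_0$.

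Given a mixture $g$ of $K$ subcubes, let $Z$ be the union of those of dimension below $d_0$. By (6),
$$d_{\rm TV}(g,t)\ge\delta'-\frac{K2^{d_0-n}}{1-\alpha}.$$
Error at most $\delta$ therefore forces $K=\Omega(r)$.

*Third row.* The lower bound is Theorem 2(a). For the upper bound, test membership in the $r$ subcubes one after another, abandoning each test at its first mismatch. Each test makes at most two new queries in expectation.

Truncate this tree at depth $\lceil2r/(\delta(1-\alpha))\rceil$. By Markov's inequality, the unfinished leaves have $U$-mass at most $\delta(1-\alpha)$, and hence $t$-mass at most $\delta$. Every finished leaf lies inside $S$ or inside $T$. The mixture $\sum_\Lambda t(\Lambda)\,U(\cdot\mid\Lambda)$ thus has $2^{O(r)}$ components and is within distance $\delta$ of $t$. □
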